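# A Counting Proof of the Polynomial Learnability of Semilinear Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Abe's theorem that semilinear sets of dimensions 1 and 2, encoded in unary, are properly polynomially learnable. The same proof covers every fixed dimension, an extension due to To. Earlier proofs obtain a normal form by linear algebra or convex geometry, and then select a hypothesis by approximating weighted set cover. We obtain the normal form from one pigeonhole count, and we dispense with the selection step. The learner keeps every small linear set that avoids the negative examples, and raises its bound on 'small' until the positive examples are covered. Its analysis is a union bound.

## 1 Introduction

We revisit the problem of learning a semilinear subset of $N^m$ from random labeled examples, in Valiant's model [11]. A linear set consists of the points

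$$b_0+c_1b_1+\dots+c_kb_k \qquad (c_1,\dots,c_k\in N),$$

where the 'offset' $b_0$ and the 'generators' $b_1,\dots,b_k$ are fixed vectors in $N^m$. A semilinear set is a union of finitely many linear sets.

The main theorem of Abe [1, Theorem 5.2] states that for $m=1,2$ these sets are properly polynomially learnable when integers are written in unary. Neither the number of linear sets nor the number of their generators is bounded in advance. To [10, Theorem 6.4] extended the theorem to every fixed $m$ (see also Kopczyński and To [9]). We prove the extended theorem by elementary counting, without appeal to any outside result.

## 2 Results and Significance

We show that for each fixed $m$, a polynomial time algorithm properly learns any target of size at most $s$ from

$$\epsilon^{-1}\big((s+1)^{2m^2+m}+\ln\delta^{-1}\big)$$

examples. The bound does not depend on the lengths of the examples, and the algorithm is not told $s$. The earlier proofs have two parts, and we simplify both.

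The first part is a normal form: a linear set is a union of linear sets with at most $m$ generators and polynomially bounded offsets. Abe proves this from the two extreme generators of a planar cone and a determinant bound. To [10, Theorem 3.1] uses Carathéodory's theorem and a bound on the minimal solutions of integer programs. The simplest earlier argument we know for general $m$ is Kopczyński's [8, Lemmas 2.1–2.6]. It extracts a small integer relation from a minimal dependent set by Cramer's rule and a determinant bound, and then applies such relations in an induction. Chistikov and Haase [4] develop related decompositions.

We need no linear algebra. In the lexicographically least representation of a point, distinct partial sums have distinct values. If $m+1$ of the coefficients were large, there would be more partial sums than an $m$-dimensional box of the relevant size can hold.

The second part is the learner. Abe's algorithm, which To reuses, builds an instance of weighted set cover from the sample. Its analysis needs Chvátal's approximation guarantee [5], followed by an Occam theorem [2] for hypotheses whose size grows with the sample. We output *all* the candidates that survive the negative examples, at the first size bound for which they cover the positive ones. The output then lies in a finite class that depends only on $s$ and $m$, so a union bound suffices. Figure 1 summarizes the comparison.

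| | Dimensions | Normal form uses | Learner uses |
|---|---|---|---|
| Abe [1] | 1, 2 | extreme generators, determinants | weighted set cover, Occam theorem |
| To [10] | any fixed | Carathéodory's theorem, integer programming bounds | as in [1] |
| Kopczyński [8] combined with [1] | any fixed | Cramer's rule, determinants, exchange induction | as in [1] |
| This paper | any fixed | one pigeonhole count | elimination, union bound |

*Figure 1: Ingredients of the proofs.*

Several of the ideas we use have earlier sources. The plan of reducing to $m$ generators is Abe's. Exchanging two partial sums of equal value is the technique by which Eisenbrand and Shmonin [6] bound the number of nonzero coefficients. The closest precedent for our lemma is Klein's one-dimensional result [7, Lemma 1], which applies this exchange to a lexicographically extreme solution. The first step in our proof of the lemma is his argument. We follow it with a count on an $(m+1)$-dimensional cube, of the kind familiar from Siegel's lemma. Elimination of refuted candidates goes back to Valiant [11], and the union bound is that of Blumer et al. [2]. Raising a size bound until the sample fits is a standard device, called bounded fitting in [3]. Our contribution is the short proof obtained by combining these ideas.

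## 3 The Learnability Model

We use the model that [1] adopts for the unary encoding. A target representation $G$ defines a set $L(G)\subseteq N^m$. The learner receives $n$ points drawn independently from an arbitrary distribution $D$ on $N^m$. Each point is written in unary, and is labeled positive if it lies in $L(G)$ and negative otherwise. This sample is the learner's only input. The learner outputs a representation $H$, whose *error* is $D(L(G)\triangle L(H))$. We call $H$ *consistent* if $L(H)$ contains every positive example and no negative one.

A class of representations is *properly polynomially learnable* if some learner meets the following conditions for every target in the class and every $D$.

1. Its output belongs to the class.
2. Its running time is polynomial in the total length of the sample.
3. For all $\epsilon,\delta\in(0,1)$, its error is at most $\epsilon$ with probability at least $1-\delta$, whenever $n$ is at least a fixed polynomial in $\epsilon^{-1}$, $\delta^{-1}$ and $size(G)$.

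## 4 Classes of Concepts Under Consideration

Fix $m\ge1$. We write $N=\{0,1,2,\dots\}$ and $[r]=\{0,1,\dots,r-1\}$.

**Linear bases.** A linear basis is a pair $B=\langle b_0,\{b_1,\dots,b_k\}\rangle$ with all $b_i\in N^m$. It represents the set $L(B)=\{b_0+\sum_{i=1}^k c_ib_i \mid c\in N^k\}$. Its size is the sum of all the coordinates of its offset and generators.

**Semilinear basis sets.** The class $SLB(m,unary)$ consists of the finite sets $G$ of linear bases. We put $L(G)=\bigcup_{B\in G}L(B)$ and $size(G)=\sum_{B\in G}size(B)$.

**Candidates.** For an integer $r\ge1$, let

$$\mathcal C_r=\big\{\langle a,\{v_1,\dots,v_m\}\rangle \;\big|\; a\in[r^{m+1}]^m,\ \ v_1,\dots,v_m\in[r]^m\big\}.$$

The $v_i$ may coincide or be zero. Thus $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ and $card(\mathcal C_r)\le r^{2m^2+m}$.

## 5 Technical Details

### 5.1 Learnability Result for Semilinear Sets

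**Theorem 5.1** *For every fixed $m\ge1$, the class $SLB(m,unary)$ is properly polynomially learnable. For targets of size at most $s$, it suffices to take*

$$n\ \ge\ \epsilon^{-1}\big((s+1)^{2m^2+m}+\ln\delta^{-1}\big).$$

The learner is the following.

> For $r=1,2,\dots$, let $H_r$ be the set of all $C\in\mathcal C_r$ such that $L(C)$ contains no negative example. Output the first $H_r$ for which $L(H_r)$ contains every positive example.

We bound the last round in two ways. A bound in terms of the examples controls the running time, and a bound in terms of the target controls the error. The second bound comes from the next lemma.

### 5.2 The Normal Form Lemma

**Lemma 5.1** *Let $B$ be a linear basis with $size(B)<r$. For every $x\in L(B)$ there is a $C\in\mathcal C_r$ with $x\in L(C)\subseteq L(B)$.*

**Proof of Lemma 5.1.** Let $b_0$ be the offset of $B$. List its generators as $b_1,\dots,b_k$, appending zero vectors if necessary so that $k>m$. Write $\varphi(y)=\sum_{i=1}^k y_ib_i$, and let $c$ be the lexicographically least vector in $N^k$ with $x=b_0+\varphi(c)$.

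First, $\varphi$ is injective on the box

$$Q=\{y\in N^k \mid y_i\le c_i \text{ for all } i\}.$$

Indeed, suppose that $y,z\in Q$ have the same image and that $y$ strictly precedes $z$ lexicographically. Then $c-z+y$ lies in $N^k$, has the same image as $c$, and strictly precedes $c$. This contradicts the choice of $c$.

Injectivity is unaffected by renumbering the generators together with their coefficients, so we may now assume $c_1\ge\dots\ge c_k$. Put $t=c_{m+1}+1$. Then $Q$ contains the $t^{m+1}$ vectors whose first $m+1$ entries lie in $[t]$ and whose other entries are zero. Since $size(B)<r$, their images lie in $[rt]^m$. Hence

$$t^{m+1}\le(rt)^m,\qquad\text{that is,}\qquad t\le r^m.$$

Finally, move all but the first $m$ terms into the offset:

$$a=b_0+\sum_{i>m}c_ib_i,\qquad C=\langle a,\{b_1,\dots,b_m\}\rangle.$$

Then $x\in L(C)\subseteq L(B)$. Every coefficient in the expression for $a$, including that of $b_0$, is at most $t$. So each coordinate of $a$ is at most $t\cdot size(B)<r^{m+1}$. Since also $b_1,\dots,b_m\in[r]^m$, we have $C\in\mathcal C_r$. □

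### 5.3 Proof of Theorem 5.1

By construction, any output of the learner is a consistent member of $SLB(m,unary)$.

**Running time.** Let $\ell$ be one more than the largest coordinate in the sample. For each positive example $x$, the basis $\langle x,\{0\}\rangle$ lies in $\mathcal C_\ell$ and represents $\{x\}$, so it lies in $H_\ell$. The learner therefore stops by round $\ell$.

Each round tests $n$ examples against at most $\ell^{2m^2+m}$ candidates. To test whether an example has the form $a+\sum_{i=1}^m c_iv_i$, it suffices to try all $c\in[\ell]^m$. This is because a nonzero generator must have coefficient less than $\ell$, and a zero generator can be given coefficient 0. In total the learner evaluates at most $n\,\ell^{2m^2+2m+1}$ such sums. Since $m$ is fixed and the sample is written in unary, the time is polynomial in the length of the sample.

**Error.** Let the target $G$ have size at most $s$. Each positive example lies in $L(B)$ for some $B\in G$. By Lemma 5.1, it lies in some $L(C)\subseteq L(G)$ with $C\in\mathcal C_{s+1}$. This $L(C)$ contains no negative example, so $C\in H_{s+1}$. The learner therefore stops by round $s+1$, and its output is a subset of $\mathcal C_{s+1}$.

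Put $K=(s+1)^{2m^2+m}$. The set $\mathcal C_{s+1}$ does not depend on the sample and has at most $2^K$ subsets. A fixed subset with error greater than $\epsilon$ is consistent with $n$ independent examples with probability at most $(1-\epsilon)^n$. The output thus has error greater than $\epsilon$ with probability at most

$$2^K(1-\epsilon)^n\le e^{K-\epsilon n},$$

which is at most $\delta$ when $n\ge\epsilon^{-1}(K+\ln\delta^{-1})$. □

## 6 Open Problems

Our sample bound has the same dependence on $\epsilon$ and $\delta$ as the lower bound $\Omega\big(\epsilon^{-1}(s^{m/(m+1)}+\log\delta^{-1})\big)$ of [1, Corollary 5.1]. The exponents of $s$ are far apart, and we claim no improvement over [1] in that parameter. We do not know how much of this gap a polynomial time learner can close.
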